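# The Price of Statewise Exploration in Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds for information-directed sampling (IDS) in reinforcement learning concern rules that choose a whole policy for each episode. Practical agents instead choose one action at a time, using the uncertainty of the $Q$-values at the current state. We determine how accurately that uncertainty must be known. With $A$ actions and horizon $H$, polynomial regret requires $A^{(1+o(1))H}$ fresh posterior samples per step, and this many suffice. The lower bound covers every action-selection rule, even one that remembers the whole episode. It holds in deterministic MDPs of polynomial size whose residual information after the offline data is $O(\log H)$. There, a rule with $A^{(1-\varepsilon)H}$ samples per step collects almost no reward for exponentially many episodes. The upper bound is attained for every prior by a memoryless rule based on Weitzman's reservation value. We also show that the statewise IDS rule of Chen (2026) has linear regret in the linear-Gaussian model where episode-level IDS has regret $\widetilde O(\sqrt T)$.

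## 1 Introduction

An agent warm-started from an offline dataset $\mathcal D_N$ must use online interaction to settle what the data left open. Chen (2026) measures this by the residual information $I(w;\tau_{1:T}\mid\mathcal D_N)$. In a $d$-dimensional linear-Gaussian model, Chen proves that IDS has Bayesian regret
$$O\Big(\sqrt{Hd\,T\,I(w;\tau_{1:T}\mid\mathcal D_N)}\Big).$$
The rule in this theorem optimises over policies once per episode. The rule in the accompanying deep RL experiments, ROID, evaluates an ensemble of critics at the current state and scores each action by its mean gap and its variance. Many other exploration methods share this statewise design.

The design has a plausible rationale. The optimal value $Q(s,a)$ accounts for all later rewards, so its posterior should account for all later uncertainty. An accurate posterior at the current state and a good score would then give deep exploration. We ask whether *any* score achieves this.

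We show that one does, and that every successful score needs exponentially fine access to the posterior. The local posterior reports how much belief lies behind each action. It does not report whether that belief is concentrated on one place, where it can be tested, or scattered over many. An MDP can repeatedly offer these two alternatives in indistinguishable form, until the agent is testing only hypotheses of probability about $A^{-H}$.

Our results are as follows.

(i) A memoryless statewise rule with $A^H\,\mathrm{poly}(H,T,\log A)$ samples per step has $\widetilde O(\mathrm{poly}(S,A,H)\sqrt T)$ regret for every prior over tabular MDPs. Given the exact local posterior, it also satisfies a residual-information bound in the linear-Gaussian model (Theorem 5).

(ii) Every statewise rule with $A^{(1-\varepsilon)H}$ samples per step has regret $(1-o(1))T$ on some MDP of polynomial size, for all $T$ up to $e^{\Omega(H)}$ (Theorem 6). This is our main result, and it fixes the base of the exponential at exactly $A$. By contrast, one sample kept for the whole episode is enough for Thompson sampling.

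(iii) The ROID score has linear regret for every choice of its hyperparameters, even with the exact posterior or with an ensemble kept fixed during the episode (Theorem 9).

## 2 Related Work

**Information-directed sampling.** The information ratio and IDS are due to Russo and Van Roy (2016, 2018). Hao and Lattimore (2022) analyse episode-level IDS in MDPs, and Chen (2026) treats warm starts. Statewise versions appear in Nikolov et al. (2019), in the value-IDS of Lu et al. (2023), and in ROID. Other statewise scores include those of Bayesian $Q$-learning (Dearden et al., 1998) and ensemble UCB (Chen et al., 2017).

**Failures of deep exploration.** Thompson sampling is known to need exponentially many episodes if it resamples at every step (Russo et al., 2018). The closest earlier lower bound is that of Janz et al. (2019). They show that acting greedily on a factorised, symmetric $Q$-sample fails regardless of the marginal variances. Like them, we randomise action labels. Both results concern one way of using the marginals, and leave open whether another score succeeds. Theorem 6 covers all scores and identifies the exponent. Wen et al. (2021) argue more broadly that decisions require joint predictions.

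**Risk-seeking values.** O'Donoghue (2021) proves a Bellman inequality for the exponential-utility certainty equivalent of the optimal $Q$-function, under independent reward and Dirichlet transition priors. The resulting algorithm plans with count-based bonuses. Our upper bound follows that pattern of proof with a different functional, which is estimated from local samples and requires no independence. The functional is the reservation value of Weitzman (1979), a shortfall risk measure in the sense of Föllmer and Schied (2002). Xie et al. (2024) use it in Bayesian optimisation. Our use of confidence sets follows Osband et al. (2013).

## 3 Setup

An episodic MDP $M$ has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_1$, mean rewards $r_h$ and transitions $P_h$. Its *optimal* values are $Q_h(s,a;M)$ and $V_h(s;M)=\max_aQ_h(s,a;M)$, with $V_{H+1}=0$.

An *instance* is a prior on $M$ together with an offline dataset $\mathcal D_N$. All expectations are conditional on $\mathcal D_N$. Let $\mathcal H_t$ be the history before online episode $t$, and let $\beta_t$ be the posterior of $M$ given $\mathcal H_t$. The Bayesian regret is
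$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Big[V_1(s_1;M)-\sum_{h=1}^Hr_h(s_{t,h},a_{t,h})\Big].$$

**Definition 1 (Statewise selector).** At stage $h$ of episode $t$, a *critic* draws $K$ fresh independent models $M^{(k)}\sim\beta_t$. It reports the vectors $Q_h(s_{t,h},\cdot\,;M^{(k)})\in\mathbb R^A$. A *$K$-sample statewise selector* chooses $a_{t,h}$ as an arbitrary function of $t$, a private random seed, and the states, actions, rewards and reports of the current episode. It may depend on $(S,A,H,T,K)$, but not otherwise on the instance. It is *memoryless* if it uses only $h$ and the current report. For $K=\infty$, the report is the exact law of the vector.

Thus data from earlier episodes reaches the selector through the critic. Some such restriction is needed in tabular MDPs, since a selector holding all the data could ignore the critic and run its own learning algorithm.

**Tabular model.** Rewards lie in $[0,1]$. The prior on rewards and transitions is arbitrary.

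**Linear-Gaussian model.** As in Chen (2026), transitions are known and $r_h(s,a)=\phi(s,a)^\top w_h$, where $\phi(s,a)\in\mathbb R^d$ and $\|\phi\|\le1$. Rewards are observed with independent $\mathcal N(0,1)$ noise. Given $\mathcal D_N$, the $w_h$ are independent Gaussians with covariance at most $I$. We do not assume bounded rewards in this model. Let $\sigma_{t,h}^2\le1$ be the variance of $r_h(s,a)$ under $\beta_t$, evaluated at the pair $(s_{t,h},a_{t,h})$. The chain rule and the Gaussian channel formula give
$$I(w;\tau_{1:T}\mid\mathcal D_N)=\sum_{t,h}\mathbb E\big[\tfrac12\log(1+\sigma_{t,h}^2)\big],\tag{1}$$
where $\tau_{1:T}$ denotes the online trajectories.

## 4 A Bayesian Regret Bound for a Statewise Selector

The Bellman equation adds a reward, averages over next states and maximises over actions. We need an optimistic summary of a distribution that behaves well under all three operations. Proofs for this section are in Appendix A.

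For an integrable random variable $X$ and $\delta>0$, the *reservation value* $\rho_\delta[X]$ is the unique $u$ with
$$\mathbb E(X-u)_+=\delta.$$
It decreases in $\delta$ and satisfies $\rho_\delta[X+c]=\rho_\delta[X]+c$ for constants $c$.

**Lemma 2 (Reservation-value calculus).** Under arbitrary dependence between the variables:

- (a) $\mathbb EX\le\rho_\delta[X]+\delta$.
- (b) $\rho_{\delta+\delta'}[X+Y]\le\rho_\delta[X]+\rho_{\delta'}[Y]$.
- (c) $\rho_\delta[\sum_ip_iX_i]\le\sum_ip_i\rho_\delta[X_i]$ for every probability vector $p$.
- (d) $\rho_{A\delta}[\max_{a\le A}X_a]\le\max_a\rho_\delta[X_a]$.

Part (d) loses a factor $A$ in the level. The selector therefore looks further into the tail at each stage.

**Definition 3 (Reservation selector).** Let
$$\gamma=1+\frac1H,\qquad \delta_h=\frac{(A\gamma^3)^{1-h}}{2AT}.$$
At stage $h$, compute $\rho_{\delta_h}$ for the empirical distribution of each action's reported values, and play a maximiser. For $K=\infty$, use the exact laws.

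Set
$$\kappa=(161\,HTA^H)^{-1},\qquad K_\star=\big\lceil500\,H^3TA^H\log(4AH^2T)\big\rceil.$$
For $\widetilde M\sim\beta_t$ with optimal values $\widetilde Q,\widetilde V$, define its Bellman residual in the true MDP:
$$e_{t,h}(s,a)=\widetilde Q_h(s,a)-r_h(s,a)-\sum_{s'}P_h(s'\mid s,a)\widetilde V_{h+1}(s').$$
Reservation values of these quantities are taken over $\widetilde M$ only, with $M$, $\mathcal H_t$ and $(s,a)$ fixed.

**Proposition 4 (Master inequality).** In the tabular model with $K\ge K_\star$, and in either model with $K=\infty$, the reservation selector satisfies
$$\mathrm{BR}_T\le2+\sum_{t,h}\mathbb E\,\rho_\kappa\big[e_{t,h}(s_{t,h},a_{t,h})\big].$$

Although $\kappa$ is exponentially small, only $\log(1/\kappa)$ enters the regret.

**Theorem 5 (Statewise regret bound).** The reservation selector has the following guarantees for every instance.

(a) In the tabular model with $K\ge K_\star$,
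$$\mathrm{BR}_T=O\Big(H^2\sqrt{SAT\,(S+H\log A+\log T)}\Big).$$

(b) In the linear-Gaussian model with $K=\infty$,
$$\mathrm{BR}_T\le2+\sqrt{6H\log(1/\kappa)\;T\,I(w;\tau_{1:T}\mid\mathcal D_N)}.$$

Part (b) has the form of Chen's episode-level bound, with $d$ replaced by $H\log A+\log(161HT)$. So the exact local posterior contains enough information for deep exploration. The next section shows that extracting it is necessarily expensive.

## 5 Structural Separation: When Every Statewise Selector Fails

**Theorem 6 (Exponential lower bound).** Fix $A\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently large $H$, there is a family of tabular instances on a common set of $S\le H^{O(1/\varepsilon)}$ states with the following properties.

(i) Transitions are deterministic and known. The only unknown is the location $\theta$ of one goal state, and the return of an episode is at most $1$. In particular,
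$$I(\theta;\tau_{1:T}\mid\mathcal D_N)\le\log S=O(\varepsilon^{-1}\log H).$$

(ii) Episode-level Thompson sampling and IDS have $\mathrm{BR}_T\le\sqrt{ST\log S}$ on every member.

(iii) Let $K\le A^{(1-\varepsilon)H}$ and $T\le A^{\varepsilon H/20}$. Every $K$-sample statewise selector has, on some member,
$$\mathrm{BR}_T\ge(1-o(1))\,T.$$
The $o(1)$ term tends to zero as $H\to\infty$, uniformly in $K$, $T$ and the selector.

Part (iii) also holds for $K=\infty$ if the critic may replace $\beta_t$ by a belief within total variation distance $A^{-(1-\varepsilon)H}$ of it.

The construction is in Appendix B. The offline data sorts candidate goals into levels of geometrically decreasing posterior weight. The agent holds one candidate and passes through a sequence of gates. At a gate, one action keeps the candidate. Each other action exchanges it for a set of lighter candidates of the same total weight, after which the agent must pick a new candidate one level down.

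Because the weights are equal, the vector of $Q$-values at a gate is exchangeable. Every selector therefore keeps its candidate with probability exactly $1/A$, and it sinks to the lightest level. Tests at that level barely move the posterior, so the next episode goes the same way.

**Corollary 7 (Sharp threshold).** Fix $A\ge2$ and $\lambda\ge1$. The following are equivalent:

1. For some $\alpha>0$, there are statewise selectors with $K\le\lambda^H\,\mathrm{poly}(S,H,T)$ and $\mathrm{BR}_T\le\mathrm{poly}(S,H)\,T^{1-\alpha}$ on all tabular instances.
2. $\lambda\ge A$.

In the linear-Gaussian model, the barrier survives two relaxations of Definition 1. Say that samples have *lifetime* $m$ if a model drawn at stage $h$ is evaluated at the states visited at stages $h,\dots,h+m-1$ of its episode. We also allow the selector to remember all earlier online episodes.

**Theorem 8 (Partially persistent samples).** Fix $A\ge2$ and $\varepsilon\in(0,1)$, and let $H$ be sufficiently large. Suppose the critic draws $K$ samples of lifetime $m$ per step, where
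$$K\,A^m\le A^{(1-\varepsilon)H}.$$
For every $T\le A^{\varepsilon H/8}$ and every selector with memory across episodes, some linear-Gaussian instance with $d=O(\varepsilon^{-2}H\log A)$ has $\mathrm{BR}_T\ge T$.

With polynomially many samples, the lifetime must therefore be $(1-o(1))H$.

## 6 ROID with an Exact Posterior

Theorem 6 does not cover exact posterior statistics, or ensembles that persist for a full episode. Neither rescues the ROID score.

Following Chen (2026), we treat the ensemble as a surrogate for the posterior, here the posterior of the optimal $Q$-function. At the current state, let
$$\Delta(a)=\mathbb E\big[\widetilde V_h(s)-\widetilde Q_h(s,a)\big],\qquad g(a)=\psi\big(\operatorname{Var}\widetilde Q_h(s,a)\big),$$
where $\psi$ is concave and strictly increasing, with $\psi(0)=0$. ROID uses $\psi(v)=\frac12\log(1+\alpha v)$ for a scale $\alpha>0$. *Statewise $\mathrm{IDS}_\eta$* minimises $\Delta^2/(g+\eta)$ over actions. Its randomised version minimises over action distributions, with $\Delta$ and $g$ extended linearly.

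**Theorem 9 (Linear regret of statewise IDS).** For every $T\ge3$, there is a linear-Gaussian instance with one state per stage, $A=2$, $d=1$, $H=\lceil\log_2T\rceil$ and $N<4T$ such that
$$\mathrm{BR}_T\ge T/200$$
for both versions of statewise $\mathrm{IDS}_\eta$, every $\eta\ge0$ and every $\psi$. The same holds when $\Delta$ and $g$ are computed from $K\ge K_0\log T$ posterior samples drawn once per episode, where $K_0$ is an absolute constant.

On this instance, Chen's bound for episode-level IDS is $\widetilde O(\sqrt T)$. The failure has a simple cause (Appendix C). Uncertainty from later stages enters the variance of every action, so an uninformative action is credited with information that the agent never collects.

## 7 Conclusion

Small residual information makes a problem easy for episode-level methods, but it does not make it easy for statewise selectors. The posterior of the optimal $Q$-values at the current state supports efficient exploration only if it is resolved down to probabilities near $A^{-H}$. A polynomial-cost method needs something more, such as a sample that persists through the episode or a bonus propagated by planning.

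These are worst-case results and do not conflict with the reported performance of ROID on D4RL. We have not optimised the polynomial factors in Theorem 5.

## Appendix A. Proofs from Section 4

### A.1 Reservation-value calculus

*Proof of Lemma 2.* The function $u\mapsto\mathbb E(X-u)_+$ is continuous, decreases from $\infty$ to $0$, and is strictly decreasing where positive. Hence
$$\rho_\delta[X]\le u\iff\mathbb E(X-u)_+\le\delta.\tag{2}$$
The four claims follow from (2) by taking expectations in the four inequalities
$$x\le x_+,\qquad(x+y)_+\le x_++y_+,$$
$$\Big(\sum_ip_ix_i\Big)_+\le\sum_ip_i(x_i)_+,\qquad\big(\max_ax_a\big)_+\le\sum_a(x_a)_+.$$
For (a)–(c), first subtract from each variable its own reservation value. For (d), subtract $\max_a\rho_\delta[X_a]$ from every variable. ∎

### A.2 Master inequality

*Proof of Proposition 4.* Fix an episode $t$. Define the $\mathcal H_t$-measurable functions
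$$W_h(s)=\max_a\rho_{\gamma\delta_h}[\widetilde Q_h(s,a)],\qquad W_{H+1}=0.$$
Lemma 2(d) gives
$$\rho_{A\gamma\delta_h}[\widetilde V_h(s)]\le W_h(s).\tag{3}$$
This also holds for $h=H+1$, since $\rho_\delta[0]=-\delta$.

*Step 1 (optimism).* Given $\mathcal H_t$, the models $M$ and $\widetilde M$ have the same law. By (3), Lemma 2(a) and $A\gamma\delta_1\le1/T$,
$$\mathbb E[V_1(s_1;M)\mid\mathcal H_t]\le W_1(s_1)+1/T.$$

*Step 2 (Bellman inequality).* We have $\delta_H\ge(2e^3TA^H)^{-1}$ and $A\gamma\delta_{h+1}=\delta_h/\gamma^2$. For $h\le H$, it follows that
$$\frac{\delta_h}{\gamma}-A\gamma\delta_{h+1}=\frac{\delta_h}{H\gamma^2}\ge\frac{\delta_H}{4H}\ge\kappa.$$
Write $\widetilde Q_h=r_h+e_{t,h}+P_h\widetilde V_{h+1}$. The true $r_h$ and $P_h$ are held fixed, so Lemma 2(b), Lemma 2(c) and (3) give
$$\rho_{\delta_h/\gamma}[\widetilde Q_h(s,a)]\le r_h(s,a)+\rho_\kappa[e_{t,h}(s,a)]+(P_hW_{h+1})(s,a).\tag{4}$$

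*Step 3 (telescoping).* Define the selection error
$$z_{t,h}=\Big(W_h(s_{t,h})-\rho_{\delta_h/\gamma}[\widetilde Q_h(s_{t,h},a_{t,h})]\Big)_+.$$
Apply (4) along the trajectory and use
$$\mathbb E(P_hW_{h+1})(s_{t,h},a_{t,h})=\mathbb EW_{h+1}(s_{t,h+1}).$$
Summing over $h$ and $t$ and applying Step 1 yields
$$\mathrm{BR}_T\le1+\sum_{t,h}\mathbb E\big[\rho_\kappa[e_{t,h}(s_{t,h},a_{t,h})]+z_{t,h}\big].$$

*Step 4 (sampling error).* Let $\widehat\rho_a$ be the value the selector computes for action $a$ at the current state $s$. We have $z_{t,h}=0$ whenever
$$\rho_{\gamma\delta_h}[\widetilde Q_h(s,a)]\le\widehat\rho_a\le\rho_{\delta_h/\gamma}[\widetilde Q_h(s,a)]\quad\text{for all }a.\tag{5}$$
For $K=\infty$, this always holds.

In the tabular model, both endpoints of (5) lie in $[-1,H]$. Thus $z_{t,h}\le2H$, and for either endpoint $u$ the variable $Y=(\widetilde Q_h(s,a)-u)_+$ lies in $[0,H+1]$.

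At the left endpoint, $\mathbb EY=\gamma\delta_h$, and failure requires the sample mean of $Y$ to fall below $\delta_h$. At the right endpoint, $\mathbb EY=\delta_h/\gamma$, and failure requires the sample mean to exceed $\delta_h$. These are relative deviations of $\xi=1/(H+1)$ and $\xi=1/H$. By the multiplicative Chernoff bound, each has probability at most
$$\exp\Big(-\frac{\xi^2K\,\mathbb EY}{3(H+1)}\Big)\le\exp\Big(-\frac{K\delta_H}{12H^3}\Big)\le\frac1{4AH^2T}.$$
A union bound over the $2A$ inequalities gives $\mathbb Ez_{t,h}\le1/(HT)$. ∎

### A.3 Proof of Theorem 5

*Part (a).* Set
$$p=\frac{\kappa}{2TH^3},\qquad L=\log\frac{2^{S+1}HSAT}{p},\qquad x(n)=\sqrt{\frac{2L}{\max(n,1)}}.$$
Let $\mathcal C_t$ be the set of models that fit the online data in the following sense. At every $(h,s,a)$ visited $n\ge1$ times before episode $t$, the mean reward is within $x(n)$ of its empirical value, and the transition row is within $x(n)$ in $\ell_1$ of its empirical value.

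For a fixed $n$, Hoeffding's inequality bounds the probability of a reward deviation $x$ by $2e^{-2nx^2}$. The inequality of Weissman et al. (2003) bounds the probability of an $\ell_1$ deviation $x$ by $2^Se^{-nx^2/2}$. A union bound over $(h,s,a,n)$ gives
$$\mathbb E\,\beta_t(\mathcal C_t^c)=\mathbb P(M\notin\mathcal C_t)\le p.$$

The residual is $e_{t,h}=(\widetilde r_h-r_h)+(\widetilde P_h-P_h)\widetilde V_{h+1}$. It is always at most $H$. If $M,\widetilde M\in\mathcal C_t$, it is at most $2Hx(n)$, where $n$ is the visit count of the triple in question.

Suppose that $M\in\mathcal C_t$ and $\beta_t(\mathcal C_t^c)\le\kappa/H$. Then (2) gives $\rho_\kappa[e_{t,h}]\le2Hx(n)$. By Markov's inequality, this supposition fails with probability at most $p+pH/\kappa\le1/(TH^2)$. In that case we use $\rho_\kappa[e_{t,h}]\le H$, at a total cost of at most $1$.

Finally, $\sum_{n=0}^{m-1}\max(n,1)^{-1/2}\le3\sqrt m$. Cauchy–Schwarz over $(s,a)$ at each stage, together with Proposition 4, gives
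$$\mathrm{BR}_T\le3+6H^2\sqrt{2LSAT}.$$
The claim follows because $L=O(S+H\log A+\log T)$.

*Part (b).* Let $\phi=\phi(s_{t,h},a_{t,h})$ and $\mu_{t,h}=\mathbb E[w_h\mid\mathcal H_t]$. The residual $\phi^\top(\widetilde w_h-w_h)$ is Gaussian, with mean $\phi^\top(\mu_{t,h}-w_h)$ and variance $\sigma_{t,h}^2\le1$. For a standard normal $Z$ and $z\ge0$, we have $\mathbb E(Z-z)_+\le e^{-z^2/2}$. Hence (2) gives
$$\rho_\kappa[e_{t,h}]\le\phi^\top(\mu_{t,h}-w_h)+\sigma_{t,h}\sqrt{2\log(1/\kappa)}.$$
Given $\mathcal H_t$, the vector $\phi$ is independent of $w$, because transitions are known and the selector is memoryless. The first term therefore has mean zero.

On $[0,1]$ we have $\sigma^2\le3\cdot\frac12\log(1+\sigma^2)$. Cauchy–Schwarz and (1) give
$$\sum_{t,h}\mathbb E\sigma_{t,h}\le\sqrt{3HT\,I(w;\tau_{1:T}\mid\mathcal D_N)}.$$
Proposition 4 completes the proof. ∎

## Appendix B. Proofs from Section 5

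### B.1 The hard instances

**Parameters.** Set
$$n=\lfloor\varepsilon H/8\rfloor,\qquad C=(A-1)n,\qquad q=\lceil\log_AC\rceil,\qquad b=\lceil8(q+1)/\varepsilon\rceil,$$
$$B=A^b,\qquad j=b+q,\qquad R=\Big\lfloor\frac{(1-\varepsilon/4)H}{j+1}\Big\rfloor.$$
Then $A^j\ge BC$, $B=H^{O(1/\varepsilon)}$ and $R=\Theta(H/\log H)$. Since $b/(j+1)\ge1-\varepsilon/8$, for large $H$ we have
$$b(R-1)\ge(1-3\varepsilon/8)H-2b\ge(1-\varepsilon/2)H.\tag{6}$$

**Sites.** The candidate goals form a set $\mathcal X$ of *sites*. One site, $x_0$, has level $0$. The others are arranged in $C$ columns. Each column has $B-1$ sites at each level $1,\dots,R-1$, and $B$ sites at level $R$. A site of level $\ell$ has weight $B^{-\ell}$.

For $J\subseteq[C]$, let $\mathcal X(J,\ell)$ be the set of sites in the columns $J$ whose level exceeds $\ell$. For every column $c$ and every $0\le\ell<R$,
$$\text{weight of }\mathcal X(\{c\},\ell)=\sum_{i=\ell+1}^{R-1}(B-1)B^{-i}+B^{1-R}=B^{-\ell}.\tag{7}$$

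**Transitions.** Sites are absorbing states. The other states are *hubs* $(x,J)$, with $x\in\mathcal X$ and $J\subseteq[C]$, and internal nodes of complete $A$-ary trees. In a tree, actions select children, and leaves are repeated if necessary to fill the tree. The initial state is $(x_0,[C])$. We keep only the states reachable from it.

Consider a hub $(x,J)$, where $x$ has level $\ell$.

- If $\ell=R$ or $|J|<A-1$, the hub is an *exit*. It is the root of a tree of depth $\lceil\log_A|\mathcal X|\rceil$ whose leaves are the sites $\{x\}\cup\mathcal X(J,\ell)$.
- Otherwise the hub is a *gate*. Let $G$ consist of the $A-1$ smallest elements of $J$, and let $J'=J\setminus G$. The gate has $A$ moves:
  - *Keep* leads to $(x,J')$.
  - For each $c\in G$, *swap $c$* leads to the root of a tree of depth $j$. Its leaves are the hubs $(y,J'\cup\{c\})$, where $y$ ranges over the level-$(\ell+1)$ sites in the columns $J'\cup\{c\}$.

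A *labelling* specifies a bijection between actions and moves at each gate. The family has one instance for each labelling.

**Size.** A keep reduces $|J|$ by $A-1$. A swap raises the level and does not increase $|J|$. So no gate is visited twice in an episode, and every path has at most $n$ keeps and $R$ swaps. Every path therefore reaches a site within
$$n+R(j+1)+\lceil\log_A|\mathcal X|\rceil\le(1-\varepsilon/8)H+O(\log H)\le H-1$$
steps.

By induction, each reachable $J$ is a final segment of $[C]$ together with at most one smaller element. There are thus at most $|\mathcal X|(C+1)^2$ hubs, where $|\mathcal X|\le1+RBC$. Each tree has $H^{O(1/\varepsilon)}$ nodes, so $S\le H^{O(1/\varepsilon)}$.

**Rewards and offline data.** The goal $\theta$ has the uniform prior on $\mathcal X$. If the state at stage $H$ is $\theta$, the reward is Bernoulli with mean $1-1/B$. All other rewards are $0$.

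For each site of level $\ell$, the offline dataset contains $\ell$ unrewarded episodes ending at that site. Each such episode multiplies the likelihood of the site by $1/B$. So $\beta_1$ is proportional to the weights, whose total is $C+1$ by (7). By (6),
$$\nu:=\beta_1(\text{level }R)\le B^{1-R}\le A^{-(1-\varepsilon/2)H}.\tag{8}$$

### B.2 Symmetry at a gate

**Lemma 10.** If $\theta\sim\beta_1$, the vector of optimal $Q$-values at any gate is exchangeable. Its law does not depend on the labelling.

*Proof.* We first show that the set of sites reachable from $(x,J)$ is $\{x\}\cup\mathcal X(J,\ell)$, where $\ell$ is the level of $x$. This holds at exits by definition. At a gate, backward induction shows that the reachable sets are
$$\{x\}\cup\mathcal X(J',\ell)\quad\text{after keep},\qquad\mathcal X(\{c\},\ell)\cup\mathcal X(J',\ell)\quad\text{after swap }c.$$
Their union is $\{x\}\cup\mathcal X(J,\ell)$, as required. None of these sets depends on the labelling.

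The value of a move is $1-1/B$ if $\theta$ remains reachable after it, and $0$ otherwise. All moves share the set $\mathcal X(J',\ell)$. Each move also has a private set, either $\{x\}$ or $\mathcal X(\{c\},\ell)$. The private sets are disjoint from each other and from the shared set. By (7), each has weight $B^{-\ell}$.

Up to the factor $1-1/B$, the $Q$-vector is therefore the all-ones vector, the zero vector or a coordinate vector. All $A$ coordinate vectors are equally likely. ∎

### B.3 Proof of Theorem 6

*Parts (i) and (ii).* Part (i) follows from the construction. At the level of episodes, the problem is a bandit with arm set $\mathcal X$, rewards in $[0,1]$ and optimal arm $\theta$. For such a bandit and any prior, Thompson sampling and IDS have Bayesian regret at most $\sqrt{|\mathcal X|\,T\log|\mathcal X|/2}$ (Russo and Van Roy, 2016, 2018).

*Part (iii).* Fix a selector. Choose the bijections at the gates independently and uniformly at random. It suffices to bound the regret averaged over this choice.

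*Step 1 (a frozen run).* Consider a run in which the critic samples from $\beta_1$ in every episode. Fix an episode, and suppose that it has just arrived at a gate. Condition on the seed, the episode so far, and the bijections at the gates already visited in this episode.

Transitions and reports at earlier states depend on the labelling only through those bijections. The bijection at the current gate is therefore still uniform. By Lemma 10, it remains uniform after we also condition on the current report. The selector's action is now determined, so it is the keep move with conditional probability exactly $1/A$.

*Step 2 (the frozen run sinks).* An episode that ends at a site of level less than $R$ must use an exit with $\ell<R$. That exit has $|J|<A-1$. Each gate removes at most $A-1$ of the initial $(A-1)n$ columns, so the episode passed at least $n$ gates. It also made fewer than $R$ swaps. Hence it kept at some $n-R$ of its first $n$ gates.

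By Step 1 and a union bound, this has probability at most
$$\binom nR A^{-(n-R)}\le\Big(\frac{enA}{R}\Big)^RA^{-n}=e^{o(H)}A^{-n}\le A^{-\varepsilon H/10}.$$
Except with probability $TA^{-\varepsilon H/10}$, all $T$ frozen episodes therefore end at level $R$.

*Step 3 (coupling with the real run).* Suppose that $\theta$ is not at level $R$ and that all real episodes so far ended at level $R$. Then all online rewards were $0$. The online likelihood equals $1$ outside level $R$ and is at most $1$ on level $R$. Thus $\beta_t\ge\beta_1$ pointwise outside level $R$, which gives
$$\mathrm{TV}(\beta_t,\beta_1)\le\nu.\tag{9}$$

Give the real and frozen runs the same labelling and seed, and couple each pair of critic samples maximally. While (9) holds, each of the at most $KHT$ pairs disagrees with probability at most $\nu$. Also, $\theta$ is at level $R$ with probability $\nu$. By Step 2 and (8), the probability that the real run ever reaches $\theta$ is at most
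$$TA^{-\varepsilon H/10}+(1+KHT)\nu\le A^{-\varepsilon H/20}+2HA^{-9\varepsilon H/20}=o(1).$$

*Step 4 (regret).* The expected total reward is therefore $o(1)\,T$. Every site is reachable from the initial state, so the optimal value is $1-1/B$ for every $\theta$. Since $B\to\infty$, the averaged regret is at least $(1-o(1))T$.

*The case $K=\infty$.* Let the critic report exact laws under $\beta_1$ for as long as (9) holds, and under $\beta_t$ afterwards. By (8), this is within the allowed error. Steps 1 and 2 are unchanged, and Step 3 holds without the term $KHT\nu$. ∎

### B.4 Proof of Corollary 7

If $\lambda\ge A$, apply Theorem 5(a).

If $\lambda<A$, choose $\varepsilon$ with $\lambda<A^{1-\varepsilon}$. Take the instances of Theorem 6 with $T=\lceil e^{\sqrt H}\rceil$. For large $H$, selectors as in statement 1 would have $K\le A^{(1-\varepsilon)H}$ and regret $o(T)$. This contradicts Theorem 6(iii). ∎

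### B.5 Proof of Theorem 8

*Step 1 (instance).* Let $\ell=\lfloor\varepsilon H/4\rfloor$, $n=H-m-\ell$ and $\xi=\varepsilon/24$. Since $m\le(1-\varepsilon)H$, we have $n\ge3\varepsilon H/4$.

Choose unit vectors $u_x\in\mathbb R^{d-1}$, indexed by $x\in[A]^n$, with pairwise inner products at most $\xi$. Random sign vectors and Hoeffding's inequality show that $d=O(\xi^{-2}H\log A)$ suffices. Put $\phi_x=(\sqrt{1-\xi}\,u_x,\sqrt\xi)$.

The state is the sequence of actions played so far. The first $n$ actions spell a word $x$, and the next $m$ do not affect rewards. If the last $\ell$ actions spell a fixed word $z\in[A]^\ell$, the stage-$H$ feature is $\phi_x$. All other features are $0$. The warm start is
$$w_H\sim\mathcal N\big((0,-b/\sqrt\xi),I\big),\qquad b=(1-3\xi)\sqrt{2n\log A}.$$
Then $X_x:=\phi_x^\top w_H\sim\mathcal N(-b,1)$, and $V_1=\max_x(X_x)_+$.

*Step 2 (optimal value).* For $x\ne y$, we have $\mathbb E(X_x-X_y)^2\ge2(1-\xi)^2$. By the Sudakov–Fernique inequality, $\mathbb E\max_x(X_x+b)$ is at least the expected maximum of $A^n$ independent $\mathcal N(0,(1-\xi)^2)$ variables. For large $H$, this gives
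$$\mathbb EV_1\ge(1-2\xi)\sqrt{2n\log A}-b\ge2.$$
Also $V_1\le\|w_H-\mathbb Ew_H\|$, so $\mathbb EV_1^2\le d$.

*Step 3 (the word $z$ stays hidden).* Draw $z$ uniformly. Under $\beta_1$, reports at stages up to $n+m$ do not depend on $z$. Consider a null run in which the critic always samples from $\beta_1$, all reports after stage $n+m$ are replaced by zeros, and all rewards are pure noise. This run is independent of $z$.

Couple the real run with the null run. They agree until one of two events occurs.

- The selector plays the first $\ell-1$ letters of $z$ at stages $n+m+1,\dots,H-1$. In the null run, this happens in some episode with probability at most $TA^{1-\ell}$.
- A model evaluated after stage $n+m$ has $\widetilde X_x>0$ for the current word $x$. Such a model was drawn after $x$ was fixed, because its lifetime is $m$. This event therefore has probability at most $THKe^{-b^2/2}$.

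Now $e^{-b^2/2}\le A^{-n+6\xi H}$, so
$$Ke^{-b^2/2}\le A^{-\varepsilon H+\ell+\varepsilon H/4}\le A^{-\varepsilon H/2}.$$
For $T\le A^{\varepsilon H/8}$, the probability $p$ that either event occurs is thus $e^{-\Omega(H)}$.

*Step 4 (regret).* If neither event occurs, every episode has mean reward $0$. Otherwise, the mean reward of an episode is at most $V_1$. By Cauchy–Schwarz, each episode has expected reward at most $\sqrt{pd}\le1$. By Step 2, the regret averaged over $z$ is at least $T$, so some $z$ attains this bound. ∎

## Appendix C. Proof from Section 6

*Proof of Theorem 9.*

*Step 1 (instance).* At each stage $h<H$, the action *test* has feature $1$ and the action *pass* has feature $0$. At stage $H$, both actions have feature $1$. The prior is $w_h\sim\mathcal N(0,1)$.

At stage $h$, the offline data has $2^h-1$ observations with feature $1$, and their sum is $-2^{1+h/2}$. Then $N<2^{H+1}<4T$, and the warm start is
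$$w_h\sim\mathcal N(-2\sigma_h,\sigma_h^2),\qquad\sigma_h^2=2^{-h}.$$
For $h<H$,
$$Q_h(\text{pass})=V_{h+1}=\sum_{h<i<H}(w_i)_++w_H,\qquad Q_h(\text{test})=w_h+V_{h+1}.$$

*Step 2 (gaps and variances).* For a standard normal $Z$, let
$$m_0=\mathbb E(Z-2)_+\in(0.00849,\,0.0085),\qquad v_0=\operatorname{Var}(Z-2)_+\in(0.00569,\,0.0057).$$
Suppose no test has been played. The posterior of each $w_h$ with $h<H$ is then unchanged, so
$$\Delta(\text{pass})=m_0\sigma_h,\qquad\Delta(\text{test})=(2+m_0)\sigma_h.$$
The posterior variance of $w_H$ is at least $1/(2^H+T)\ge\sigma_H^2/2$. By independence,
$$\operatorname{Var}V_{h+1}\ge v_0\sigma_{h+1}^2=v_0\sigma_h^2/2\quad\text{for all }h<H.$$
Consequently,
$$\frac{\Delta(\text{test})}{\Delta(\text{pass})}\ge236,\qquad\frac{\operatorname{Var}Q_h(\text{test})}{\operatorname{Var}Q_h(\text{pass})}\le1+\frac2{v_0}\le353.\tag{10}$$

*Step 3 (the selector passes).* It suffices that the first ratio in (10) is at least $200$ and the second is at most $390$. Concavity of $\psi$ and $\psi(0)=0$ then give
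$$g(\text{test})+\eta\le390\,\big(g(\text{pass})+\eta\big).$$
Testing with probability $p>0$ multiplies the score of passing by at least
$$\frac{(1+199p)^2}{1+389p}>1.$$
Passing is therefore the unique minimiser. By induction, the selector never tests. Stage 1 alone costs $m_0\sigma_1>0.006$ in every episode.

*Step 4 (finite ensembles).* Consider the run in which no test is played. After division by $\sigma_h$, the two gaps and the two $Q$-values are $2$-Lipschitz functions of a standard Gaussian vector, since $\sum_{i>h}\sigma_i^2\le\sigma_h^2$. Once centred, they are therefore uniformly sub-Gaussian. On the same scale, the denominators in (10) are at least $m_0$ and $v_0/2$.

Bernstein's inequality shows that the empirical ratios meet the thresholds of Step 3, except with probability $c_1e^{-c_2K}$ for absolute constants $c_1,c_2>0$. For $K\ge K_0\log T$ with $K_0$ large enough, a union bound over the $HT$ steps shows that the selector never tests with probability at least $0.9$. This event is independent of $w_1$, because nothing observed before the first test depends on $w_1$. Hence
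$$\mathrm{BR}_T\ge0.9\cdot0.006\,T\ge T/200.\qquad∎$$
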